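\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\corr}{\operatorname{corr}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Oin}{\Omega_{\mathrm{in}}}
\newcommand{\Oout}{\Omega_{\mathrm{out}}}
\newcommand{\cKS}{c_{\mathrm{KS}}}

\title{Sharp thresholds at the $\sqrt N$ scale for clustering and biclustering\\ via semidefinite programming}
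\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semidefinite programming recovers planted clusters in a weighted graph on $N$ nodes once their size is a large enough multiple of $\sqrt N$. We show that Ames's relaxations of the densest $k$-disjoint-clique and $k$-disjoint-biclique problems have sharp thresholds at this scale, and we identify the thresholds. We assume independent weights from two fixed distributions on $[0,1]$, no outliers, and a within-cluster mean strictly between the mean and the largest possible value of a between-cluster weight. Clusters may have finitely many different sizes of order $\sqrt N$. Biclusters have a common size and any fixed aspect ratio. In general the threshold is given by a variational formula, and for equal clusters by three scalar equations. In the balanced dense stochastic block model it lies between one half of and twice the Kesten--Stigum bound, and it approaches both ends of this range.

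These results follow from a limit theorem for random block matrices subject to both entrywise inequalities and a semidefinite inequality. The limit couples a Gaussian variable to a semicircular variable through two second-order cone constraints per block.
\end{abstract}

\section{Introduction}

A clustering of a data set can be obtained by splitting its similarity graph into dense pieces. Ames \cite{Ames} proposed to maximize the sum of the densities of $k$ disjoint subgraphs. He relaxed this problem to an optimization over matrices that are both positive semidefinite and entrywise nonnegative, closely related to the $k$-means relaxation of Peng and Wei \cite{PW}. For random weights with planted clusters, he proved that the relaxation is exact when the clusters have size at least a sufficiently large multiple of $\sqrt N$. He also gave a relaxation and a recovery guarantee for biclustering. His experiments show an abrupt passage from failure to success, at sizes below those covered by his theorems. In this paper we prove that there is such a transition and determine where it occurs.

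The order of magnitude for clustering is well understood. Chen and Xu \cite{CX} gave conditions for the success and failure of convex relaxations with many clusters, up to constant factors, and Pirinen and Ames \cite{PA} extended the guarantees of \cite{Ames} to more general weights. Sharp constants are known for the sparse stochastic block model with a bounded or sublogarithmic number of clusters \cite{HWX,ABKK}, and, by recent work of Guo, Fang and Lu \cite{GFL}, with logarithmically many.

With order $\sqrt N$ clusters a different difficulty appears. The dual program has one multiplier for each of the roughly $N^2$ nonnegativity constraints. The usual certificates take these multipliers to be nearly constant between each pair of clusters. An optimal certificate uses them to reshape the whole spectrum of the noise. The threshold is therefore governed by a random semidefinite program with no planted solution to guide its analysis.

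Section~\ref{sec:limit} gives the limit of this program for any fixed block structure and any fixed distributions on $[0,1]$. In the limit, a matrix is described twice: its entries by a function of a Gaussian variable, and its spectrum by a function of a semicircular variable. The only link between the descriptions is that the nonlinear part of each is no larger than the linear part of the other. Sections~\ref{sec:clust} and~\ref{sec:bi} state the resulting thresholds, for clusters in finitely many size classes and for biclusters of a common size. Both results concern the model without outliers, under the condition \eqref{eq:assume} on the two weight distributions. For equal clusters we solve the limiting program. One consequence is that, in the dense stochastic block model, the relaxation can be exact for clusters of nearly half the size given by the Kesten--Stigum bound. For algorithms that pass this bound in block models with many communities, see \cite{CMSW}.

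The closest earlier work in method is that of Potechin and Xu \cite{PX}, who proved that the Lov\'asz number of $G(n,1/2)$ is $(1+o(1))\sqrt n$. Feige and Grinberg \cite{FG} had studied that problem heuristically using free probability. Potechin and Xu build a certificate by an explicit iteration on graph matrices \cite{AMP}, and they prove a Chebyshev product rule and sharp norm bounds for the matrices that arise. Our Lemmas~\ref{lem:series} and~\ref{lem:norm} are counterparts of these two results for a larger family. Lemma~\ref{lem:parallel} is a Gaussian limit of the kind found in \cite{JP}, and the joint use of the matrix and entrywise products goes back to Male's theory of traffics \cite{Male}.

The Lov\'asz program has equality constraints and a single block. We must handle inequalities and several blocks, and we have no explicit candidate for the optimal certificate. Instead of constructing one, we apply the separating hyperplane theorem in a space of graph matrices closed under both products. This gives either an approximate certificate or an approximate obstruction. We show that either can be made exact, and that either projects to the small limiting program. There an elementary inequality shows that the two alternatives exclude each other.

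Throughout, $\Sigma^N$ denotes the symmetric $N\times N$ matrices and $\e$ the all-ones vector. The relation $\ge$ is entrywise and $\succeq$ is the semidefinite order. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for Hilbert space norms. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $N\to\infty$.

\section{A limit theorem for programs with entrywise and semidefinite constraints}
\label{sec:limit}

Fix proportions $\pi_1,\dots,\pi_\ell>0$ with sum $1$, and distributions $\Omega_{ab}=\Omega_{ba}$ on $[0,1]$ for $1\le a,b\le \ell$. Partition $\{1,\dots,N\}$ into sets $V_a$ with $|V_a|=\pi_aN+O(\sqrt N)$. We say that the nodes of $V_a$ have \emph{type} $a$. Let $P_a$ be the coordinate projection onto $V_a$, and put $D_t=\sum_at_aP_a$ for $t\in\R^\ell$. Let $\Pi$ be the orthogonal projection onto the vectors that sum to zero on every $V_a$.

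Let $W\in\Sigma^N$ have independent entries above the diagonal, with $W_{ij}\sim\Omega_{ab}$ for $i\in V_a$, $j\in V_b$. Its diagonal entries are arbitrary numbers in $[0,1]$. Define $\K_N(W)$ to be the set of $(m,t)\in\Sigma^\ell\times\R^\ell$ for which some $Y\in\Sigma^N$ satisfies
\begin{equation}\label{eq:KN}
Y\ge W,\qquad \frac{\e^TY_{V_a,V_b}\e}{|V_a||V_b|}\le m_{ab}\ \text{ for all }a,b,\qquad \Pi(\sqrt ND_t-Y)\Pi\succeq0 .
\end{equation}
This set records how far the top of the spectrum can be lowered by raising entries, given a budget for the block averages. We describe its limit using two kinds of objects.

The first is a family $y=(y_{ab})$ of square-integrable functions $y_{ab}=y_{ba}$ of $(w,G)$, where $w\sim\Omega_{ab}$ and $G$ is an independent standard Gaussian. Each has an orthogonal decomposition
\[
y_{ab}=\bar y_{ab}+s_{ab}G+y_{ab}^\perp,\qquad \bar y_{ab}=\E y_{ab},\quad s_{ab}=\E[y_{ab}G].
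\]

For the second, consider real polynomials in noncommuting symmetric symbols $x,p_1,\dots,p_\ell$. Let $h_N$ be the result of substituting $P_a$ for $p_a$ and $X_N/\sqrt N$ for $x$ in $h$, where $X_N$ is a symmetric matrix of independent signs with zero diagonal. Let $\cF$ be the Hilbert space obtained by completion in the inner product
\[
\ip hg=\lim_{N\to\infty} N^{-1}\E\tr(h_N^Tg_N).
\]
In the language of free probability \cite{Voi}, $x$ is a semicircular variable free from the projections $p_a$. We have $\|p_a\|_2^2=\pi_a$ and $\|p_axp_b\|_2^2=\pi_a\pi_b$. Write $h\succeq0$ if $h$ is a limit in $\cF$ of sums of squares $qq^T$. When $\ell=1$, $\cF$ is the $L^2$ space of the semicircle law on $[-2,2]$, and $h\succeq0$ means that $h$ is a nonnegative function. A symmetric $h\in\cF$ has orthogonal decompositions
\[
p_ahp_b=\delta_{ab}\bar h_ap_a+u_{ab}\,p_axp_b+h_{ab}^\perp ,
\]
with $h_{ab}^\perp$ orthogonal to $p_a$ and $p_axp_b$.

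We call the pair $(y,h)$ \emph{compatible} if
\begin{equation}\label{eq:compat}
\|y_{ab}^\perp\|_2\le u_{ab}\qquad\text{and}\qquad \|h_{ab}^\perp\|_2\le\sqrt{\pi_a\pi_b}\;s_{ab}\qquad\text{for all }a,b.
\end{equation}
Define
\[
\K=\text{the closure of }\big\{(\bar y,\bar h):\ (y,h)\text{ compatible},\ y_{ab}\ge w\text{ for all }a,b,\ h\succeq0\big\}.
\]
The set $\K$ is convex and is preserved by increasing any coordinate. Its points satisfy $m\ge0$ and $t\ge0$. Taking $y_{ab}=w$ and $h=2+x$ shows that $(\bar w,2\e)\in\K$, where $\bar w_{ab}$ is the mean of $\Omega_{ab}$.

\begin{theorem}\label{thm:limit}
In the setting above, the following hold.
\begin{enumerate}
\item[(a)] Each interior point of $\K$ belongs to $\K_N(W)$ with high probability.
\item[(b)] Each compact set disjoint from $\K$ is disjoint from $\K_N(W)$ with high probability. This remains true if $o(N^2)$ entries of $W$ are changed symmetrically to arbitrary values in $[0,1]$.
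\end{enumerate}
\end{theorem}

\section{The threshold for the densest $k$-disjoint-clique relaxation}
\label{sec:clust}

The relaxation of the densest $k$-disjoint-clique problem in \cite{Ames} is
\begin{equation}\label{eq:sdp}
\max\{\tr(WX):\ X\e\le\e,\ \tr X=k,\ X\ge0,\ X\succeq0\}.
\end{equation}
Let $C_1,\dots,C_k$ partition $\{1,\dots,N\}$. In the \emph{planted cluster model}, the entries of $W\in\Sigma^N$ on and above the diagonal are independent. They have distribution $\Oin$ inside the clusters and $\Oout$ between clusters. These are fixed distributions on $[0,1]$ with means $\alpha$ and $\beta$. We assume
\begin{equation}\label{eq:assume}
\beta<\alpha\qquad\text{and}\qquad \Pr_{w\sim\Oout}(w>\alpha)>0.
\end{equation}
For the stochastic block model, where both distributions are Bernoulli, this says $0<\beta<\alpha<1$. The planted solution is $X^*=\sum_q\bv_q\bv_q^T$, where $\bv_q$ is the indicator vector of $C_q$ scaled to unit length.

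Fix $\rho_1,\dots,\rho_\ell>0$ and proportions $\pi_1,\dots,\pi_\ell$. We say that the partition has \emph{profile $(\pi,\rho)$ and scale $c>0$} if its clusters fall into $\ell$ classes, where the clusters in class $a$ have sizes $(c\rho_a+o(1))\sqrt N$, uniformly, and cover $\pi_aN+O(\sqrt N)$ nodes. Form $\K$ with these proportions and with $\Omega_{ab}=\Oout$ for all $a,b$. Put
\begin{equation}\label{eq:cstar}
m(\theta)_{ab}=\alpha-\frac\theta2\Big(\frac1{\rho_a}+\frac1{\rho_b}\Big),\qquad
c_*=\inf\{c>0:\ (m(\theta),c\theta\e)\in\K\text{ for some }\theta>0\}.
\end{equation}

\begin{theorem}\label{thm:clust}
Assume \eqref{eq:assume}, and let $W$ be drawn from the planted cluster model with profile $(\pi,\rho)$ and scale $c$. Then $0<c_*<\infty$. If $c>c_*$, then w.h.p.\ $X^*$ is the unique optimal solution of \eqref{eq:sdp}. If $c<c_*$, then w.h.p.\ $X^*$ is not optimal for \eqref{eq:sdp}.
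\end{theorem}

The threshold depends on $\Oin$ only through its mean. For equal clusters it can be written explicitly.

\begin{theorem}\label{thm:formula}
Assume \eqref{eq:assume}, $\ell=1$ and $\rho_1=1$. Let $w\sim\Oout$, let $G$ be an independent standard Gaussian, and let $x$ have the semicircle law on $[-2,2]$. There exist $\xi\in\R$, $v>0$ and $b\in(-2,2)$ such that
\[
Q=(w-\xi+vG)_+\qquad\text{and}\qquad R=(x-b)_+
\]
satisfy
\begin{equation}\label{eq:three}
\E[wQ]=\alpha\,\E Q,\qquad \Pr(Q>0)+\E[xR]=1,\qquad \corr(Q,G)^2+\corr(R,x)^2=1 .
\end{equation}
For every such solution,
\[
c_*=\frac{\E Q}{\sd Q}\cdot\frac{\sd R}{\E R}.
\]
\end{theorem}

Here $\sd$ is the standard deviation and $\corr$ the correlation coefficient. For the stochastic block model, put $\sigma=\sqrt{\beta(1-\beta)}$ and $\cKS=\sigma/(\alpha-\beta)$. This is the Kesten--Stigum bound, the scale at which the signal eigenvalue $(\alpha-\beta)c\sqrt N$ equals $\sigma\sqrt N$.

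\begin{cor}\label{cor:sbm}
For the stochastic block model with $0<\beta<\alpha<1$ and clusters of size $(c+o(1))\sqrt N$,
\[
\tfrac12\cKS\le c_*\le2\cKS .
\]
Moreover, $c_*/\cKS\to2$ as $\alpha\downarrow\beta$ with $\beta$ fixed, and $c_*/\cKS\to\frac12$ as $\beta\downarrow0$ with $\alpha$ fixed.
\end{cor}

The value $2\cKS$ corresponds to $y=w$, that is, to multipliers that leave the noise unchanged. Optimizing the multipliers can thus gain a factor arbitrarily close to $4$. As an illustration, for $\alpha=3/4$ and $\beta=1/2$ we have $\cKS=2$, and a numerical solution of \eqref{eq:three} gives $c_*\approx2.9$.

\section{The threshold for the densest $k$-disjoint-biclique relaxation}
\label{sec:bi}

Now let the $N$ nodes consist of objects $V_1$ and features $V_2$, with $|V_a|=\pi_aN+O(\sqrt N)$ for fixed $\pi_1,\pi_2>0$. We store the weights in a matrix $W\in\Sigma^N$ that vanishes on $V_1\times V_1$ and on $V_2\times V_2$. The biclustering relaxation of \cite{Ames} is
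\begin{equation}\label{eq:bisdp}
\max\big\{\tfrac12\tr(WX):\ X_{V_a,V_a}\e\le\e\text{ and }\tr X_{V_a,V_a}=k\text{ for }a=1,2,\ X\ge0,\ X\succeq0\big\}.
\end{equation}
Partition each $V_a$ into sets $C_1^a,\dots,C_k^a$ of size $r_a$, and put $C_q=C_q^1\cup C_q^2$. In the \emph{planted bicluster model}, the weights between $V_1$ and $V_2$ are independent, with distribution $\Oin$ inside the sets $C_q$ and $\Oout$ elsewhere. Let $\bv_q^a$ be the indicator vector of $C_q^a$ scaled to unit length. The planted solution is $X^*=\sum_q\bv_q\bv_q^T$, where now $\bv_q=\bv_q^1+\bv_q^2$.

Form $\K$ with two types, with $\Omega_{12}=\Oout$, and with $\Omega_{11}=\Omega_{22}$ the point mass at $0$. For $\zeta\in\R$ and $\theta\in\R^2$, put
\[
m(\zeta,\theta)_{12}=\zeta,\qquad m(\zeta,\theta)_{aa}=\frac{(\alpha-\zeta)\sqrt{\pi_1\pi_2}-\theta_a}{\pi_a},
\]
and define
\[
c_*^{\rm bi}=\inf\{c>0:\ (m(\zeta,\theta),c\theta)\in\K\text{ for some }\zeta\in\R\text{ and }\theta_1,\theta_2>0\}.
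\]

\begin{theorem}\label{thm:bi}
Assume \eqref{eq:assume}, and let $W$ be drawn from the planted bicluster model with $r_1+r_2=(c+o(1))\sqrt N$, where $c>0$. Then $0<c_*^{\rm bi}<\infty$. If $c>c_*^{\rm bi}$, then w.h.p.\ $X^*$ is the unique optimal solution of \eqref{eq:bisdp}. If $c<c_*^{\rm bi}$, then w.h.p.\ $X^*$ is not optimal for \eqref{eq:bisdp}.
\end{theorem}

\section{Proof of Theorem~\ref{thm:limit}}

\subsection{Graph matrices}

We may assume that each $\Omega_{ab}$ has finite support. Indeed, round the weights to multiples of a small $\delta$. Each of the sets $\K_N$ before and after rounding is contained in the other once its $m$-coordinates are increased by $\delta$. The same holds for $\K$. In one direction, regard a function of the rounded weight as a function of $w$. In the other, take the conditional expectation of $y_{ab}$ given the rounded weight and $G$, which preserves \eqref{eq:compat}.

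Attach an independent random sign to each pair $\{i,j\}$, and let $\omega_{ij}$ consist of $W_{ij}$ and this sign. For each unordered pair of types, fix an orthonormal basis, containing $1$, for the functions of $\omega_{ij}$. Its other members are called \emph{labels}.

A random variable has \emph{degree} at most $d$ if it is a sum of functions that each depend on at most $d$ of the $\omega_{ij}$. By hypercontractivity \cite[Section~10.3]{OD}, all $L^q$ norms of such a variable, $1\le q<\infty$, are equivalent, with constants independent of $N$. Markov's inequality then gives the following fact.
\begin{quote}
(H) Given polynomially many variables of bounded degree with $L^1$ norms at most $\kappa_N$, and given $\epsilon>0$, w.h.p.\ all of them are at most $N^\epsilon\kappa_N$ in absolute value.
\end{quote}

A \emph{shape} $F$ is a finite simple graph with distinct left and right terminals, a type on each vertex, and a label $f_e$ on each edge. Its other vertices are called \emph{interior} and may not be isolated. Its \emph{graph matrix} is
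\[
M_F(i,j)=N^{-(|V(F)|-2)/2}\sum_\phi\ \prod_{e\in E(F)}f_e(\omega_{\phi(e)}),
\]
where $\phi$ ranges over the injective, type-preserving maps $V(F)\to\{1,\dots,N\}$ that send the terminals to $i$ and $j$. The diagonal of $M_F$ is zero. Exchanging the terminals gives the shape $F^T$, and $M_{F^T}=M_F^T$.

For sequences of random matrices, put $\ip AB=\lim N^{-2}\E\tr(A^TB)$. Products of labels on distinct pairs are orthonormal. Hence nonisomorphic shapes have orthogonal $(i,j)$ entries, and
\begin{equation}\label{eq:shapenorm}
\|M_F\|_2^2=|\mathrm{Aut}(F)|\prod_{z\in V(F)}\pi_{\mathrm{type}(z)} .
\end{equation}
Isomorphisms here preserve terminals, types and labels.

We use two classes of series--parallel shapes, defined recursively.
\begin{itemize}
\item A single edge joining the terminals is a \emph{prime}.
\item A series composition of two or more primes is a \emph{chain}.
\item A parallel composition of two or more chains is a prime. So is a parallel composition of a single edge with one or more chains.
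\end{itemize}
A prime is an edge or is $2$-connected, so it remains connected when any one vertex is deleted. The interior of a chain is connected, and its terminals are not adjacent. Let $\cP$ and $\cC$ be the spans of the graph matrices of primes and of chains, with coefficients independent of $N$. Put $\cS=\cP\oplus\cC$.

A random matrix is \emph{equivariant} if it commutes, as a function of $\omega$, with type-preserving permutations of the nodes. Call it \emph{negligible} if it is equivariant, its entries have bounded degree, and their $L^2$ norms are $O(N^{-1/2})$ off the diagonal and $O(1)$ on it. Let $\cN$ be the space of negligible matrices. They satisfy $\|\cdot\|_2=0$. By expansion in products of labels, the off-diagonal part of a negligible matrix is a combination of a fixed finite set of graph matrices with coefficients $O(N^{-1/2})$.

\subsection{The two products}

Identify $t\in\R^\ell$ with $\sqrt ND_t$, and put $\cA=\R^\ell\oplus\cS$. The space $\cA$ has an orthogonal basis indexed by \emph{words} $H_1\cdots H_n$, that is, series compositions of primes. For each type $a$ we include an empty word, whose matrix is $\sqrt NP_a$. Write $A\star B=AB/\sqrt N$.

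Both product rules rest on the same estimate. To multiply two graph matrices, fix the pattern in which the two embeddings overlap. On each doubled edge, expand the product of the two labels as a constant plus a combination of labels, and delete the edge in the constant term. This leaves sums over injective embeddings of simple labelled graphs, with roots $i,j$ held fixed. If such a graph has $\nu$ nonroot vertices, of which $\iota$ are isolated, then orthonormality shows that the unnormalized sum has $L^2$ norm
\begin{equation}\label{eq:size}
O\big(N^{(\nu+\iota)/2}\big).
\end{equation}

\begin{lemma}\label{lem:series}
Let $F$ be a prime whose left terminal has type $a$. Let $H=H_1H'$ be a nonempty word with first prime $H_1$, such that the composition $FH$ is defined. Then
\begin{equation}\label{eq:series}
M_F\star M_H-M_{FH}-\pi_a^{-1}\ip{M_{F^T}}{M_{H_1}}M_{H'}\in\cN .
\end{equation}
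Moreover, $\cA+\cN$ is an algebra under $\star$, and $\cN$ is an ideal in it.
\end{lemma}

\begin{proof}
First let $H$ be any shape, and consider $N^{-1/2}\sum_xM_F(i,x)M_H(x,j)$. For one term of the expansion above, let $T$ be the set of vertices shared by the two embeddings. Let $I\subseteq T$ be the set of isolated nonroot vertices. Every edge at a vertex of $I$ is doubled, so its other endpoint lies in $T$. By \eqref{eq:size}, the term has norm $O(N^{(1-|T\setminus I|)/2})$ if $i\ne j$, and $O(N^{(2-|T\setminus I|)/2})$ if $i=j$.

We have $x\in T$ and $i\notin I$. On a path in $F$ from $x$ to $i$, the first vertex outside $I$ lies in $T$. Thus $|T\setminus I|\ge1$. Hence $M_F\star M_H$ has entries $O(1)$ off the diagonal and $O(\sqrt N)$ on it. It follows that $M_F\star\cN\subseteq\cN$; the diagonal part of a negligible matrix is handled directly.

Now let $H$ be a word. Terms with $|T\setminus I|\ge2$ are negligible, so suppose $T\setminus I=\{z\}$. If $I$ is empty, then $T=\{x\}$ and we obtain $M_{FH}$. Otherwise, since $F-z$ is connected, $I=V(F)\setminus\{z\}$. Thus $z=i$ and $x\in I$. Since $H_1-z$ is connected and contains $x$, its vertices also lie in $I$. Therefore every edge of $H_1$ is an edge of $F$, and every edge of $F$ is an edge of $H$. A prime contained in $H$ lies within one factor of $H$, so the images of $F$ and $H_1$ coincide.

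The right terminal of $H_1$ is either the root $j$ or is incident with an undoubled edge of $H'$. It is therefore outside $I$, and equals $i$. So $F$ retraces $H_1$ backwards and all of its edges contribute their constant terms. Counting these embeddings and using \eqref{eq:shapenorm} gives the last term of \eqref{eq:series}, with relative error $O(N^{-1/2})$.

Finally, $\cN\star\cN\subseteq\cN$ by the triangle inequality, H\"older's inequality and hypercontractivity. Induction on word length using \eqref{eq:series}, together with transposition, gives the last assertion.
\end{proof}

We regard $\cA$ as an algebra by working modulo $\cN$. The identities
\[
\ip{A\star B}{B'}=\ip B{A^T\star B'}=\ip A{B'\star B^T}
\]
are inherited from matrices. For $D\in\cP$, let $L_D$ be the linear map that composes $D$ in series on the left of a word. By \eqref{eq:shapenorm}, its norm is at most $\|D\|_2/\sqrt{\min_a\pi_a}$. By \eqref{eq:series}, left multiplication by $D$ equals $L_D+L_{D^T}^*$. Hence
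\begin{equation}\label{eq:fock}
\|D\star B\|_2\le 2(\min\nolimits_a\pi_a)^{-1/2}\|D\|_2\|B\|_2\qquad(D\in\cP,\ B\in\cA).
\end{equation}
In particular, left multiplication by any element of $\cA$ is bounded.

For the entrywise product $\circ$, identify an $\ell\times\ell$ matrix with the corresponding block-constant $N\times N$ matrix, and put $\cB=\R^{\ell\times\ell}\oplus\cS$. Define a probability space as follows. Choose $(a,b)$ with probability $\pi_a\pi_b$. Draw $\omega$, with weight component $w$, from the law of $\omega_{ij}$ for these types. Independently, for each isomorphism class of chains $H$ with terminal types $(a,b)$, draw a centered Gaussian $G_H$ of variance $\lim\E M_H(i,j)^2$.

Send a block-constant matrix to the corresponding function of $(a,b)$. Send the graph matrix of the parallel composition of an edge labelled $f$ with chains $H_1,\dots,H_n$ to
\[
f(\omega)\,{:}G_{H_1}\cdots G_{H_n}{:}\,,
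\]
supported on the appropriate pair of types. Here ${:}\cdots{:}$ is the Wick product, and $f=1$ if there is no such edge.

\begin{lemma}\label{lem:parallel}
This map is an isometry from $\cB$ onto the polynomials in the $G_H$ whose coefficients are functions of $(a,b,\omega)$. Under this map, multiplication of random variables agrees with $\circ$, up to errors of bounded degree and $L^2$ norm $O(N^{-1/2})$ in each off-diagonal entry.
\end{lemma}

\begin{proof}
Let $F$ be a chain and $H$ a parallel composition of chains $H_1,\dots,H_n$. In a term of $M_F(i,j)M_H(i,j)$, let $T$ be the set of shared interior vertices and $I\subseteq T$ the isolated ones. By \eqref{eq:size}, the term has norm $O(N^{-|T\setminus I|/2})$, so only $T=I$ matters. If $T$ is empty, we obtain the parallel composition of $F$ and $H$. Otherwise, because chains have connected interiors, $F$ coincides with some $H_s$. This deletes $H_s$ and contributes the factor $\E[G_FG_{H_s}]$.

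This is the recursion that defines Wick products. An edge between the terminals simply multiplies the entry by $f(\omega_{ij})$. The product rule follows by induction, with errors controlled by H\"older's inequality and hypercontractivity. The map preserves means and products, so it preserves inner products. The Wick products span all polynomials.
\end{proof}

Thus, in each block, the elements of $\cC$ are centered Gaussians independent of $w$. The space $\cP$ consists of the polynomials orthogonal to these Gaussians and to the constants.

\subsection{An upper bound on the norm of a combination of primes}

We need a finite-$N$ version of \eqref{eq:fock} in which the constant does not depend on the shapes involved. The proof compares with a Gaussian matrix through cumulants, an approach used in another setting in \cite{BvH}. It also uses the vertex separator argument for graph matrices \cite{AMP,PX}.

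\begin{lemma}\label{lem:norm}
There is a constant $C_0$, depending only on $\pi$, such that for every symmetric $D\in\cP$ and every $\epsilon>0$, w.h.p.\ $\|\Pi D\Pi\|\le(C_0\|D\|_2+\epsilon)\sqrt N$.
\end{lemma}

\begin{proof}
Let $X$ be a centered Gaussian matrix whose entries have the same covariances as those of $D$. Put $\hat X=\Pi X\Pi/\sqrt N$.

\emph{Step 1: the Gaussian matrix.}
The covariance $\E[D_{ij}D_{i'j'}]$ depends only on the types of the indices and on which indices coincide. Two embeddings contribute to it only if they have the same image. It is therefore $O(N^{2-\nu})$ when there are $\nu$ distinct indices.

Let $B=\Pi B\Pi$, and expand the variance of $\sum B_{ij}X_{ij}$. The terms with $\nu=2$ contribute at most $2\max_{ij}\E D_{ij}^2\,\|B\|_F^2$. For $\nu=3,4$, use inclusion--exclusion to remove the requirement that the indices be distinct. Any resulting sum in which an index occurs exactly once vanishes. The remaining sums are at most $\|B\|_F^2$ in absolute value, except for sums of $B_{ii}B_{i'i'}$. These are at most $N\|B\|_F^2$ and arise only when $\nu=4$.

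Hence the covariance operator of $\Pi X\Pi$ is at most $2(\min_a\pi_a)^{-2}\|D\|_2^2+o(1)$ times the identity. Adding an independent centered Gaussian matrix turns $\Pi X\Pi$ into a matrix with independent entries of that variance. Jensen's inequality and the standard norm bound \cite[Theorem~4.4.5]{Ver} give
\begin{equation}\label{eq:gauss}
(\E\|\hat X\|^p)^{1/p}\le C_0\|D\|_2+o(1)\qquad(1\le p\le N).
\end{equation}

\emph{Step 2: cumulant expansion.}
Let $L$ bound the number of edges of the shapes in $D$. In the rest of the proof, $C$ and $\kappa$ are positive constants that may depend on $D$.

Expand $\E\prod_{s=1}^pD_{i_sj_s}$ by choosing a shape and an embedding for each factor. Then apply the moment--cumulant formula to the labels. This gives a sum over partitions of all the edges into \emph{classes}. A class has zero cumulant unless it has at least two edges and all its edges have the same image. In particular, it has at most one edge from each factor.

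Call two factors \emph{adjacent} if they share a class. The sum factorizes over connected components, and components with two factors sum to the covariance of those factors. By Wick's formula,
\[
\E\prod_{s=1}^pD_{i_sj_s}=\sum_{T\subseteq\{1,\dots,p\}}\Psi_T\big((i_s,j_s)_{s\in T}\big)\ \E\prod_{s\notin T}X_{i_sj_s},
\]
where $\Psi_T$ collects the configurations on $T$ with no two-factor component. Number the factors in a nonempty $T$ as $1,\dots,n$, and put $i_{n+1}=i_1$. We claim that, for all matrices $B_1,\dots,B_n$,
\begin{equation}\label{eq:claim}
\Big|N^{-n/2}\sum_{(i_s,j_s)}\Psi_T\prod_{s=1}^nB_s(j_s,i_{s+1})\Big|\le N\,(n^CN^{-\kappa})^n\prod_{s=1}^n\|B_s\| .
\end{equation}
Apply this with each $B_s$ equal to $\Pi$ times a power of $\hat X$, and sum over $T$. We obtain
\[
\E\tr(\Pi D\Pi/\sqrt N)^p\le N\,\E\big(\|\hat X\|+p^CN^{-\kappa}\big)^p .
\]
With $p$ an even integer of order $\log^2N$, the lemma follows from \eqref{eq:gauss} and Markov's inequality. It remains to prove \eqref{eq:claim}. We may assume $n\ge3$, since otherwise $\Psi_T=0$.

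\emph{Step 3: a bound for each factor.}
Fix the shapes $F_1,\dots,F_n$, the classes, and the relative orientations of the edges in each class. There are at most $n^{Cn}$ choices, each with coefficient at most $n^{Cn}$ in absolute value. Glue together the edges of each class. We may assume that no two vertices of one shape are identified, since otherwise the term vanishes. What remains is a sum over maps from the glued vertices to $\{1,\dots,N\}$ that are injective and type-preserving on each $F_s$.

A vertex of $F_s$ is \emph{new} if it occurs in no earlier factor, and \emph{final} if it occurs in no later factor. Every edge occurs in some other factor. So no vertex is both new and final, and no edge joins a new vertex to a final one. Let $I_s$ be the set of new vertices other than the left terminal. Let $R_s$ be the set of final vertices other than the right terminal. Let $Z_s$ consist of the remaining vertices of $F_s$.

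Let $O_s$ be the set of vertices that occur both among factors $1,\dots,s$ and among factors $s+1,\dots,n$. Define a $0$--$1$ matrix $T_s$ with rows indexed by $i$ and a map on $O_{s-1}$, and columns indexed by $j$ and a map on $O_s$. An entry is $1$ when the two maps agree on their common domain and together embed $F_s$ with terminals $i,j$. The sum to be bounded is
\[
\prod_sN^{-(|V(F_s)|-1)/2}\cdot\tr\big(T_1(B_1\otimes I)T_2(B_2\otimes I)\cdots T_nB_n\big),
\]
and the trace is that of an $N\times N$ matrix. The row sums of $T_s$ are at most $N^{|I_s|}$ and its column sums are at most $N^{|R_s|}$. Thus $\|T_s\|\le N^{(|I_s|+|R_s|)/2}$, and the sum is at most
\begin{equation}\label{eq:sep}
N\prod_sN^{(1-|Z_s|)/2}\|B_s\|
\end{equation}
in absolute value.

The left terminal is not in $I_s$, the right terminal is not in $R_s$, and there are no edges between $I_s$ and $R_s$. Since $F_s$ is connected, $|Z_s|\ge1$. Call $s$ \emph{bad} if $|Z_s|\ge2$. If $|Z_s|=1$, then $F_s-Z_s$ is connected, so it lies entirely in $I_s$ or entirely in $R_s$. Call $s$ \emph{opening} in the first case and \emph{closing} in the second. An opening factor is the earliest in each of its classes, and a closing factor is the latest.

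\emph{Step 4: a fixed fraction of the factors are bad.}
Suppose that $s$ is at distance more than two from every bad factor. By symmetry we may assume that $s$ is opening. Each of its classes then contains exactly one other factor, which is closing. Let $s'$ be the earliest of these, and let $Z_{s'}=\{z\}$.

Some edge of $F_s$ is glued to $F_{s'}$, so some vertex of $F_s-z$ is final at $s'$. Any edge of $F_s$ at such a vertex is glued to a factor no later than $s'$, and hence to $s'$. Its other endpoint is then either $z$ or final at $s'$. Since $F_s-z$ is connected, every edge of $F_s$ is glued to $F_{s'}$.

The factor $s'$ has no bad neighbor either. The same argument in reverse order shows that all its edges are glued to a single opening factor, which must be $s$. Thus $\{s,s'\}$ is a two-factor component, a contradiction.

So every factor is within distance two of a bad factor. A factor has at most $2L$ neighbors that are not bad. Hence at least $n/(1+2L+4L^2)$ factors are bad, and \eqref{eq:sep} gives \eqref{eq:claim}.
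\end{proof}

\subsection{From approximate to exact feasibility}

Let $\cH$ be the completion of the symmetric part of $\cS$. The symmetric parts of $\cB$ and $\cA$ have completions $\Sigma^\ell\oplus\cH$ and $\R^\ell\oplus\cH$. On the finite-dimensional summands, the inner products are $\ip m\kappa=\sum\pi_a\pi_bm_{ab}\kappa_{ab}$ and $\ip td=\sum\pi_at_ad_a$.

Let $\cB_+\subset\Sigma^\ell\oplus\cH$ be the cone of almost surely nonnegative random variables. It is self-dual. Polynomials are dense in $L^4$, so approximating a square root and symmetrizing shows that symmetric sums of squares $q\circ q$, $q\in\cB$, are dense in $\cB_+$. Let $\cA_+\subset\R^\ell\oplus\cH$ be the closure of the sums of squares $q\star q^T$, $q\in\cA$.

\begin{lemma}\label{lem:selfdual}
The cone $\cA_+$ is self-dual. So is the cone $\{h\succeq0\}$ in the symmetric part of $\cF$.
\end{lemma}

\begin{proof}
This is a standard fact, and the same short proof covers both cases. Since $\ip{q\star q^T}{r\star r^T}=\|q^T\star r\|_2^2$, the cone is contained in its dual. For symmetric $A\in\cA$, left multiplication is bounded and self-adjoint. Approximate the square roots of the positive and negative parts uniformly by polynomials on its spectrum. This gives $A=A_+-A_-$, with $A_\pm$ orthogonal members of the cone. If $Z$ is in the dual cone, then $\|A_-\|_2^2\le\ip{Z-A}{A_-}$. Hence $\|Z-A_+\|_2\le2\|Z-A\|_2$. Now let $A\to Z$.
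\end{proof}

The next lemma shows that a small error in $\cH$ can be absorbed by the two constraints. Its key step splits the error into a part that is almost nonnegative entrywise and a part with small operator norm. A scalar added to $m$ or $t$ is added to every coordinate.

\begin{lemma}\label{lem:repair}
There is a constant $C$, depending only on $\pi$, with the following property. Let $f\in\{0,w\}$ and $\varsigma\in\{1,-1\}$. Suppose that $A_1,A_2\in\cH$ satisfy
\[
m+A_1-f\in\cB_+,\qquad t+\varsigma A_2\in\cA_+,\qquad\|A_1-A_2\|_2<\delta .
\]
Put $\tilde m=m+C\delta$ and $\tilde t=t+C\delta$. Then there is a symmetric $A\in\cS$ with
\[
\|A-A_1\|_2\le C\delta,\qquad\tilde m+A-f\in\cB_+,\qquad\tilde t+\varsigma A\in\cA_+ .
\]
There is also a symmetric random matrix $M=\Pi M\Pi$ with $M-A\in\cN$ such that, w.h.p.,
\[
\tilde m_{ab}+M_{ij}\ge f_{ij}\quad(i\in V_a,\ j\in V_b,\ i\ne j),\qquad \sqrt N\,\Pi D_{\tilde t}+\varsigma M\succeq0 .
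\]
Here $f_{ij}$ is $0$ or $W_{ij}$, respectively.
\end{lemma}

\begin{proof}
All implied constants in this proof depend only on $\pi$. After changing $m,t,A_1,A_2$ by $O(\delta)$, we may assume that $A_1,A_2\in\cS$, that $m+A_1-f$ is a finite sum of squares in $\cB$, and that $t+\varsigma A_2=\sum_sq_s\star q_s^T$ in $\cA$.

Write $A_2-A_1=D_P+D_C$ with $D_P\in\cP$ and $D_C\in\cC$. On block $(a,b)$, $D_C$ is a centered Gaussian with variance $\delta_{ab}'=O(\delta^2)$. Define, block by block,
\[
D^+=D_C+\frac{D_C\circ D_C-\delta'_{ab}}{2\delta}
=\frac{(D_C+\delta)\circ(D_C+\delta)}{2\delta}-\frac{\delta^2+\delta'_{ab}}{2\delta},
\qquad D^0=A_2-A_1-D^+ .
\]
Thus $D^+$ is a square minus a constant of size $O(\delta)$. The centered square of a Gaussian is orthogonal to the constants and to $\cC$. Hence $D^0\in\cP$, and $\|D^0\|_2=O(\delta)$.

Put $A=A_1+D^+=A_2-D^0$. The first expression gives $\tilde m+A-f\in\cB_+$. By \eqref{eq:fock}, $O(\delta)-\varsigma D^0$ has nonnegative inner product with every square, so it lies in $\cA_+$. The second expression therefore gives $\tilde t+\varsigma A\in\cA_+$.

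Using the actual matrix products, define
\[
M=\varsigma\,\Pi\Big(N^{-1/2}\sum_sq_sq_s^T-\sqrt ND_t\Big)\Pi-\Pi D^0\Pi .
\]
The semidefinite inequality follows from Lemma~\ref{lem:norm} with $\epsilon=\delta$. Since $\sqrt N(I-\Pi)\in\cN$, Lemma~\ref{lem:series} gives $M-A\in\cN$. By Lemma~\ref{lem:parallel}, each off-diagonal entry of $m+M-f$ is a sum of squares, minus $O(\delta)$, plus an error of bounded degree and $L^2$ norm $O(N^{-1/2})$. By (H), w.h.p.\ all these errors are smaller than $\delta$.
\end{proof}

\subsection{Reduction to compatible pairs}

\begin{lemma}\label{lem:reduce}
Let $f\in\{0,w\}$ and $\varsigma\in\{1,-1\}$. Let $A\in\cS$ be symmetric, with $m+A-f\in\cB_+$ and $t+\varsigma A\in\cA_+$. Then there is a compatible pair $(y,h)$ with $y_{ab}\ge f$, $h\succeq0$, $\bar y=m$, $\bar h=t$ and
\[
\sum_{a,b}\pi_a\pi_b\E[wy_{ab}]=\ip w{m+A}.
\]
\end{lemma}

\begin{proof}
Write $A=A_P+A_C$ according to $\cS=\cP\oplus\cC$. On block $(a,b)$, write $A_C=s_{ab}G_{ab}$, where $s_{ab}\ge0$ and $G_{ab}$ is a standard Gaussian independent of $w$. Write $\varsigma A_P=u_{ab}x_{ab}$ on this block, where $u_{ab}\ge0$, $x_{ab}\in\cP$, $\|x_{ab}\|_2^2=\pi_a\pi_b$ and $x_{ba}=x_{ab}^T$. If $u_{ab}=0$, take $x_{ab}$ to be the block of the matrix of attached signs.

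By \eqref{eq:shapenorm} and \eqref{eq:series}, the series compositions of the $x_{ab}$, together with the empty words, span a subalgebra of $\cA$ whose products and inner products depend only on $\pi$. When every $x_{ab}$ is a block of the sign matrix, its completion is $\cF$ by definition. We may therefore identify its completion with $\cF$ in all cases.

Let $y_{ab}=\E[m+A\mid w,G_{ab}]$ on block $(a,b)$. Let $h$ be the orthogonal projection of $t+\varsigma A$ onto $\cF$. Then $y_{ab}\ge f$. Also $h$ has nonnegative inner product with every square in the subalgebra, so $h\succeq0$ by Lemma~\ref{lem:selfdual}. The means, the inner product with $w$, and the linear coefficients $s_{ab}$ and $u_{ab}$ are unchanged by these projections. Finally, $y_{ab}^\perp$ is a projection of the block of $A_P$, and $h_{ab}^\perp$ is a projection of the block of $\varsigma A_C$. This gives \eqref{eq:compat}.
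\end{proof}

\begin{lemma}\label{lem:weak}
Let $(z,g)$ be compatible, with $z_{ab}\ge0$ and $g\succeq0$. Then every $(m,t)\in\K$ satisfies
\begin{equation}\label{eq:weak}
\sum_{a,b}\pi_a\pi_b\E[wz_{ab}]\le\ip m{\bar z}+\ip t{\bar g}.
\end{equation}
\end{lemma}

\begin{proof}
We may assume $(m,t)=(\bar y,\bar h)$ for a pair $(y,h)$ as in the definition of $\K$. Let $s'_{ab},u'_{ab}$ be the linear coefficients of $(z,g)$. Form $\check z$ and $\check g$ by the substitutions $G\mapsto-G$ and $x\mapsto-x$, which preserve norms and positivity. Then
\begin{align*}
0&\le\sum_{a,b}\pi_a\pi_b\E[(y_{ab}-w)\check z_{ab}]+\ip h{\check g}\\
&=\ip m{\bar z}+\ip t{\bar g}-\sum_{a,b}\pi_a\pi_b\E[wz_{ab}]\\
&\qquad+\sum_{a,b}\pi_a\pi_b\big(\E[y_{ab}^\perp\check z_{ab}^\perp]-u_{ab}u'_{ab}\big)
+\sum_{a,b}\big(\ip{h_{ab}^\perp}{\check g_{ab}^\perp}-\pi_a\pi_bs_{ab}s'_{ab}\big).
\end{align*}
Each term in the last line is nonpositive, by \eqref{eq:compat} and the Cauchy--Schwarz inequality.
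\end{proof}

\subsection{Completion of the proof}

Write $w=\bar w+w^\circ$, where $w^\circ\in\cP$. Consider the convex cone
\[
\Gamma=\{(m',t',A+B):\ m'+A\in\cB_+,\ t'+B\in\cA_+\}\subseteq\Sigma^\ell\times\R^\ell\times\cH .
\]
Given $(m,t)$, there are two cases.

\emph{Case 1: $(m-\bar w,t,-w^\circ)$ lies in the closure of $\Gamma$.} Then, for every $\delta>0$, the hypotheses of Lemma~\ref{lem:repair} hold at $(m+\delta,t+\delta)$ with $f=w$ and $\varsigma=-1$. To see this, take $A_1=A+w^\circ$ and $A_2=-B$ for a nearby point of $\Gamma$. Lemmas~\ref{lem:repair} and~\ref{lem:reduce} show that $(m,t)$ is within $O(\delta)$ of $\K$. Hence $(m,t)\in\K$.

\emph{Case 2: it does not.} By the separating hyperplane theorem and self-duality, there is $(\kappa,d,Z)$ with
\begin{equation}\label{eq:witness}
\kappa+Z\in\cB_+,\qquad d+Z\in\cA_+,\qquad \ip m\kappa+\ip td<\ip w{\kappa+Z}.
\end{equation}
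Apply Lemma~\ref{lem:repair} with $f=0$, $\varsigma=1$, $A_1=A_2=Z$ and $\delta$ small. We may then assume that $Z\in\cS$, and the inequality remains strict. Lemma~\ref{lem:reduce} gives a compatible pair that violates \eqref{eq:weak}. Hence $(m,t)\notin\K$.

So Case 1 occurs exactly when $(m,t)\in\K$.

\emph{Proof of (a).} Let $(m,t)$ be an interior point of $\K$. Apply Case 1 and Lemma~\ref{lem:repair} at a point of $\K$ that is strictly smaller in every coordinate. We obtain $\delta>0$ and a symmetric $M=\Pi M\Pi\in\cS+\cN$ such that, w.h.p.,
\begin{equation}\label{eq:cert}
m_{ab}+M_{ij}\ge W_{ij}+\delta\quad(i\in V_a,\ j\in V_b,\ i\ne j),\qquad M\preceq\sqrt N\,\Pi(D_t-\delta I).
\end{equation}
If the initial rounding is fine enough, \eqref{eq:cert} holds for the original weights as well. By (H), the diagonal entries of $M$ are $O(N^{1/4})$ w.h.p. Let $Y$ equal $m_{ab}-\delta/2+M_{ij}$ off the diagonal and $1$ on it. Then $Y$ satisfies \eqref{eq:KN}.

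\emph{Proof of (b).} By compactness, it suffices to exclude a neighborhood of each $(m,t)\notin\K$. Take $(\kappa,d,Z)$ from Case 2, together with the matrix $M$ from Lemma~\ref{lem:repair}. Put $\hat Z=M+\sqrt N\,\Pi D_d$, and increase $\kappa$ slightly. Then, w.h.p., $\hat Z=\Pi\hat Z\Pi\succeq0$ and $\kappa+\hat Z\ge0$, including on the diagonal. If $Y$ satisfies \eqref{eq:KN} at $(m',t')$, then
\begin{align}
0&\le\tr\big((Y-W)(\kappa+\hat Z)\big)+\tr\big((\sqrt ND_{t'}-Y)\hat Z\big)\notag\\
&=\tr(Y\kappa)+\sqrt N\tr(D_{t'}\hat Z)-\tr\big(W(\kappa+\hat Z)\big).\label{eq:pair}
\end{align}
Each diagonal entry of an element of $\cA+\cN$ is a constant times $\sqrt N$, plus an error that is $O(1)$ in $L^2$. Apply this to $\hat Z$ and to $w^\circ\star\hat Z$. Block-constant matrices are orthogonal to $\hat Z$, the diagonal of $W$ contributes $O(N^{3/2})$, and the law of large numbers applies to $\tr(W\kappa)$. So \eqref{eq:pair} is at most
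\[
N^2\big(\ip{m'}\kappa+\ip{t'}d-\ip w{\kappa+Z}+o(1)\big)
\]
w.h.p., uniformly for bounded $(m',t')$. By \eqref{eq:witness}, this is negative near $(m,t)$, so no such $Y$ exists there. Finally, $\E\|\kappa+\hat Z\|_F^2=O(N^2)$. Changing $o(N^2)$ entries of $W$ therefore changes \eqref{eq:pair} by $o(N^2)$ w.h.p. \qed

\section{Proofs of Theorems~\ref{thm:clust} and~\ref{thm:bi}}

We treat the two relaxations together. For clustering, $V_a$ is the union of the clusters in class $a$. The \emph{cells} are the sets $C_q$ for clustering and the sets $C_q^a$ for biclustering. Each cell has size $\Theta(\sqrt N)$. Let $\Pi_0$ be the orthogonal projection onto the vectors that sum to zero on every cell. We call the sets $C_q\times C_q$ the \emph{planted blocks}.

Resampling from $\Oout$ the entries drawn from $\Oin$ gives a matrix $W^0$ of the kind considered in Section~\ref{sec:limit}. It agrees with $W$ outside the planted blocks, which contain $O(N^{3/2})$ entries.

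\subsection{Optimality conditions}

Both programs are strictly feasible: take the diagonal matrix with equal entries within each trace constraint and add a small positive multiple of $\e\e^T-I$. The Karush--Kuhn--Tucker conditions are therefore necessary and sufficient. As in \cite{Ames}, they say that $X^*$ is optimal if and only if there are $\mu$, $\lambda\in\R_+^N$ and a symmetric $\eta\ge0$ such that
\begin{equation}\label{eq:kkt}
S:=D_\mu+\Lambda-W-\eta\succeq0,\qquad S\bv_q=0\ \text{ and }\ \eta_{C_q,C_q}=0\ \text{ for all }q.
\end{equation}
For clustering, $\mu$ is a scalar, $D_\mu=\mu I$ and $\Lambda=\lambda\e^T+\e\lambda^T$. For biclustering, $\mu\in\R^2$ and $\Lambda=\sum_aP_a(\lambda\e^T+\e\lambda^T)P_a$.

Suppose also that $\eta>0$ outside the planted blocks and that the $\bv_q$ span the null space of $S$. By complementary slackness, every optimal solution has the form $\sum_q\gamma_q\bv_q\bv_q^T$. The row constraints give $\gamma_q\le1$, and the trace constraint gives $\sum\gamma_q=k$. So in this case $X^*$ is the unique optimal solution.

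\subsection{Location of the parameters relative to $\K$}

Both thresholds are finite. Indeed, $(\bar w,2\e)\in\K$, and we may take $\theta$ small, $\zeta\in(\beta,\alpha)$ and $c$ large.

Suppose $(m(\theta),c\theta\e)\in\K$ for some real $\theta$. Then $0\le\theta\le\rho_1$. Lemma~\ref{lem:weak} with $z_{ab}=1_{\{w>\alpha\}}$ and $g=2+x$ gives
\[
\E(w-\alpha)_+\le2c\theta .
\]
Similarly, suppose $(m(\zeta,\theta),c\theta)\in\K$. Then $0\le\zeta\le\alpha$ and $0\le\theta_a\le1$. For $L>0$, put $q_\pm=L^{1/2}p_1\pm L^{-1/2}p_2$ and
\[
g=\tfrac12q_+(2+x)q_++\tfrac12q_-(2-x)q_-=2Lp_1+2L^{-1}p_2+p_1xp_2+p_2xp_1\succeq0 .
\]
With $z_{12}=1_{\{w>\alpha\}}$ and $z_{11}=z_{22}=0$, Lemma~\ref{lem:weak} gives
\[
\pi_1\pi_2\,\E(w-\alpha)_+\le c\,(L\pi_1\theta_1+L^{-1}\pi_2\theta_2)\qquad\text{for all }L>0 .
\]
By \eqref{eq:assume}, both thresholds are positive, and in both cases every coordinate of $\theta$ is strictly positive. This gives the first of the following two facts.
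\begin{itemize}
\item If $c$ is below the threshold, no point $(m(\theta),c\theta\e)$, respectively $(m(\zeta,\theta),c\theta)$, lies in $\K$, for any real values of the parameters.
\item If $c$ is above the threshold, some such point lies in the interior of $\K$.
\end{itemize}
For the second, start from a point of $\K$ with scale $c'<c$, and multiply $\theta$ by a number in $(c'/c,1)$. For biclustering, also increase $\zeta$ slightly. At scale $c$, every coordinate of the point has then strictly increased.

\subsection{Choice of the multipliers above the threshold}

Fix such an interior point $(m,t)$, and put $D_\mu=\sqrt ND_t$. Let $M$ satisfy \eqref{eq:cert} for $W^0$. Set the planted blocks of $M$ to zero, multiply on both sides by $\Pi_0$, and call the result $M'$.

\begin{lemma}\label{lem:cells}
With high probability, $M'_{ij}=M_{ij}+o(1)$ uniformly outside the planted blocks, and
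\[
\Pi_0(D_\mu-M')\Pi_0\succeq\tfrac12\delta\sqrt N\,\Pi_0 .
\]
\end{lemma}

\begin{proof}
All entries of $M$ are $O(1)$ in $L^2$. For fixed $i$, the entries $M_{ij}$ with $j\in V_a\setminus\{i\}$ are exchangeable, and they sum to $0$ or to $-M_{ii}$. So $\E[M_{ij}M_{ij'}]=O(1/N)$ for distinct such $j,j'$. The average of a row over a cell therefore has $L^2$ norm $O(N^{-1/4})$. By (H), all these averages are $o(1)$, which proves the first claim.

By Lemma~\ref{lem:series}, $\E\|M_{V_a,V_b}M_{V_a,V_b}^T\|_F^2=O(N^3)$. In the expansion of this quantity, terms with a repeated index contribute $O(N^3)$. By equivariance,
\[
\E[M_{ij}M_{i'j}M_{i'j'}M_{ij'}]=O(1/N)
\]
for distinct $i,i'\in V_a$ and $j,j'\in V_b$. Hence $\E\|M_{C,C'}M_{C,C'}^T\|_F^2=O(N^{3/2})$ for any cells $C,C'$. By (H), all planted blocks of $M$ have norm $O(N^{2/5})$. The second claim now follows from \eqref{eq:cert} and $\Pi_0\Pi=\Pi_0$.
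\end{proof}

On the planted blocks, set $\eta=0$ and choose $\lambda$ so that $S_{C_q,C_q}$ annihilates $\bv_q$. For clustering, this means
\[
(|C_q|I+\e\e^T)\lambda_{C_q}=W_{C_q,C_q}\e-\mu\e .
\]
For biclustering, with $\{a,b\}=\{1,2\}$, it means
\[
(r_aI+\e\e^T)\lambda_{C_q^a}=\sqrt{r_a/r_b}\;W_{C_q^a,C_q^b}\e-\mu_a\e .
\]
Compare each planted block of $W$ with the block obtained by replacing its $\Oin$ entries by $\alpha$. By Hoeffding's inequality and \cite[Section~4.4]{Ver}, w.h.p.\ every difference has row sums and operator norm $O(N^{1/3})$. Consequently, in the two cases,
\[
\lambda_i=\frac12\Big(\alpha-\frac\mu{|C_q|}\Big)+O(N^{-1/6})
\qquad\text{and}\qquad
\lambda_i=\frac{\alpha\sqrt{r_1r_2}-\mu_a}{2r_a}+O(N^{-1/6}).
\]
These are at least $m_{aa}/2-o(1)$ for $i\in V_a$, and so they are positive.

Put $B=0$ for clustering. For biclustering, put $\bv_q^-=\bv_q^1-\bv_q^2$ and
\[
B=\sqrt{r_1r_2}\,\Big[(\alpha-\zeta)\sum_q\bv_q^-(\bv_q^-)^T+\zeta\Big(\sum_q\bv_q^-\Big)\Big(\sum_q\bv_q^-\Big)^T\Big].
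\]
Outside the planted blocks, choose $\eta$ so that $S=B-M'$ there. In both cases, substituting the values of $\lambda$ gives
\[
\eta_{ij}=m_{ab}+M'_{ij}-W_{ij}+o(1)\ge\delta-o(1)>0\qquad(i\in V_a,\ j\in V_b)
\]
outside the planted blocks. The same substitution on the planted blocks gives
\[
S=\Pi_0(D_\mu-M')\Pi_0+B+\Delta,
\]
where $\Delta$ is supported on the planted blocks and $\|\Delta\|=O(N^{1/3})$. All three terms annihilate every $\bv_q$.

The orthogonal complement of the $\bv_q$ is the range of $\Pi_0$, together with the span of the $\bv_q^-$ in the case of biclustering. In that case $0\le\zeta<\alpha$, because $m_{aa}>0$ and $\theta_a>0$. By Lemma~\ref{lem:cells} and the definition of $B$, the first two terms sum to at least a positive constant times $\sqrt N$ on this complement. So $S$ is positive definite there. Thus \eqref{eq:kkt} holds, and $X^*$ is the unique optimal solution.

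\subsection{Failure below the threshold}

Let $c$ be below the threshold. With high probability, the $\Oin$ entries of every planted block have average $\alpha+o(1)$. On this event, suppose that \eqref{eq:kkt} has a solution, and put $Y=W+\eta$. Then $Y\ge W$. Since $\Pi\Lambda\Pi=0$, we also have $\Pi(D_\mu-Y)\Pi\succeq0$. We show that the block averages of $Y$ are forced. Put $\theta=\mu/(c\sqrt N)$. Testing $S$ on the difference of two coordinate vectors from one cell shows that $\mu\ge-1$.

For clustering, let $\bar\lambda_q$ be the average of $\lambda$ on $C_q$. The equation $\bv_q^TS\bv_q=0$ gives $2\bar\lambda_q=\alpha-\mu/|C_q|+o(1)$. For $q\ne q'$, the equation $\bv_q^TS\bv_{q'}=0$ shows that $Y$ has average $\bar\lambda_q+\bar\lambda_{q'}$ on $C_q\times C_{q'}$. Since $Y\ge0$, $\theta$ is bounded. The average of $Y$ on $V_a\times V_b$ is then $m(\theta)_{ab}+o(1)$.

For biclustering, each $2\times2$ matrix $\big((\bv_q^a)^TS\bv_{q'}^b\big)_{a,b}$ has zero row and column sums. It therefore equals
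\[
\sqrt{r_1r_2}\;\zeta_{qq'}\begin{pmatrix}1&-1\\-1&1\end{pmatrix},
\]
where $\zeta_{qq'}$ is the average of $Y$ on $C_q^1\times C_{q'}^2$. We have $\zeta_{qq}=\alpha+o(1)$. The case $q=q'$ shows that $\lambda$ has average $(\alpha\sqrt{r_1r_2}-\mu_a)/(2r_a)+o(1)$ on $C_q^a$. The case $q\ne q'$ then shows that $Y$ has average
\[
\frac{(\alpha-\zeta_{qq'})\sqrt{r_1r_2}-\mu_a}{r_a}+o(1)
\]
on $C_q^a\times C_{q'}^a$. Let $\zeta$ be the mean of $\zeta_{qq'}$ over $q\ne q'$. Since $Y\ge0$, both $\zeta$ and $\theta$ are bounded. The average of $Y$ on $V_a\times V_b$ is then $m(\zeta,\theta)_{ab}+o(1)$.

In either case, $\K_N(W)$ contains a point within $o(1)$ of a fixed compact set of points $(m(\theta),c\theta\e)$, respectively $(m(\zeta,\theta),c\theta)$. That set is disjoint from the closed set $\K$, and so is a compact neighborhood of it. By Theorem~\ref{thm:limit}(b), applied to $W$ as a modification of $W^0$, this event has probability $o(1)$. This completes the proofs of both theorems. \qed

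\section{Proofs of Theorem~\ref{thm:formula} and Corollary~\ref{cor:sbm}}

In this section $\ell=1$ and $\rho_1=1$. The definition \eqref{eq:cstar} and Lemma~\ref{lem:weak} give two bounds:
\begin{align}
c_*&\le\frac{\bar h}{\alpha-\bar y}&&\text{if $(y,h)$ is compatible, $y\ge w$, $h\ge0$ and $\bar y<\alpha$;}\label{eq:up}\\
c_*&\ge\frac{\bar z}{\bar g}&&\text{if $(z,g)$ is compatible, $z\ge0$, $g\ge0$, $\bar g>0$ and $\E[wz]=\alpha\bar z$.}\label{eq:low}
\end{align}

\subsection{Evaluation of the threshold}

Take a solution of \eqref{eq:three}, and put $\varrho=\Pr(Q>0)\in(0,1)$ and $\gamma=\sd Q/\sd R$. Gaussian integration by parts gives $\E[QG]=v\varrho$. The second equation gives $\E[xR]=1-\varrho$. The third then says that
\[
\|Q^\perp\|_2=\gamma(1-\varrho)\qquad\text{and}\qquad\gamma\|R^\perp\|_2=v\varrho .
\]
Hence $(z,g)=(Q,\gamma R)$ is compatible, with equality in \eqref{eq:compat}. By \eqref{eq:low}, $c_*\ge\E Q/(\gamma\E R)$.

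For the reverse inequality, use the reflections from the proof of Lemma~\ref{lem:weak}. Put $\gamma'=\gamma(1-\varrho)/\varrho$ and
\[
y=\max(w,\xi+vG)=\xi+vG+\check Q,\qquad h=\gamma'(x+b)_+=\gamma'(x+b+\check R).
\]
Their linear coefficients are $v(1-\varrho)$ and $\gamma'\varrho$. Their nonlinear parts are $\check Q^\perp$ and $\gamma'\check R^\perp$. So $(y,h)$ is also compatible with equality.

We have $(y-w)\check z=0$ and $h\check g=0$. Also $y^\perp$ and $h^\perp$ are positive multiples of $\check z^\perp$ and $\check g^\perp$. Every inequality in the proof of Lemma~\ref{lem:weak} is therefore an equality, and
\[
(\alpha-\bar y)\,\E Q=\bar h\,\gamma\,\E R>0 .
\]
By \eqref{eq:up}, $c_*\le\E Q/(\gamma\E R)$, as required.

\subsection{Existence of a solution}

The function $\psi(s)=\E(s+G)_+$ is the integral of the Gaussian distribution function and is strictly log-concave. For $v>0$, the first equation of \eqref{eq:three} reads
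\begin{equation}\label{eq:tilt}
\E\Big[(w-\alpha)\,\frac{\psi((w-\xi)/v)}{\psi((\alpha-\xi)/v)}\Big]=0 .
\end{equation}
The ratio increases with $\xi$ when $w>\alpha$ and decreases when $w<\alpha$. So the left side is strictly increasing in $\xi$. It tends to $\beta-\alpha<0$ as $\xi\to-\infty$, and by \eqref{eq:assume} it tends to $+\infty$ as $\xi\to+\infty$. Thus there is a unique solution $\xi(v)$, and it is continuous in $v$.

The function $b\mapsto\E[x(x-b)_+]$ decreases strictly from $1$ to $0$ on $[-2,2]$. So the second equation determines a continuous $b(v)\in(-2,2)$. It remains to show that $\corr(Q,G)^2+\corr(R,x)^2$ crosses $1$ as $v$ varies.

Let $v\to0$. For fixed $\xi=\alpha$, $\E[(w-\alpha)Q]$ tends to $\E(w-\alpha)_+^2>0$. Hence $\xi(v)<\alpha$ for small $v$. Then $\varrho$ and $\operatorname{Cov}(w,Q)=(\alpha-\beta)\E Q$ are bounded away from zero. It follows that $\corr(Q,G)=v\varrho/\sd Q\to0$, and that $b$ stays away from $-2$. On $(-2,2)$, $\corr(R,x)$ is continuous and less than $1$, and it tends to $0$ as $b\to2$. So the sum is less than $1$ for small $v$.

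Let $v\to\infty$. For any fixed value of $\xi/v$, the ratio in \eqref{eq:tilt} tends to $1$. Hence $\xi(v)/v\to+\infty$, so $\varrho\to0$ and $b\to-2$. For $s\ge0$ we have $\E(G-s)_+^2\le\Pr(G>s)$. Thus $\E Q^2\le v^2\varrho$, and so $\corr(Q,G)^2\ge\varrho$. For $b\le-1$,
\[
\|R^\perp\|_2^2\le\E(b-x)_+^2\le(b+2)\,\E[-x(b-x)_+]=(b+2)\varrho .
\]
Since $\sd R\to1$, we obtain $1-\corr(R,x)^2=o(\varrho)$. So the sum exceeds $1$ for large $v$. This proves Theorem~\ref{thm:formula}. \qed

\subsection{The stochastic block model}

Taking $y=w$ and $h=\sigma(2+x)$ in \eqref{eq:up} gives $c_*\le2\cKS$. Put $\chi=1/\cKS$, and let
\[
z_0=1+\frac{(\alpha-\beta)(w-\beta)}{\sigma^2}
\]
be the likelihood ratio of the two Bernoulli laws. Then $z_0\ge0$, $\E z_0=1$, $\E[wz_0]=\alpha$ and $\|z_0^\perp\|_2=\chi$. Taking $z=z_0$ and $g=\chi(2+x)$ in \eqref{eq:low} gives $c_*\ge\cKS/2$.

For the two limits, fix $\epsilon>0$. Choose a bounded function $f\ge0$, supported near $x=2$, with $\E[xf]=1$ and $\E f\le\frac12+\epsilon$. Fix $L>\|f^\perp\|_2$.

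As $\alpha\downarrow\beta$, we have $\chi\to0$. Let $z=z_0\exp(L\chi G-L^2\chi^2/2)$. Then $\bar z=1$, $\E[wz]=\alpha$, $\E[zG]=L\chi$ and
\[
\|z^\perp\|_2^2=(1+\chi^2)e^{L^2\chi^2}-1-L^2\chi^2=(1+o(1))\chi^2 .
\]
So $(z,\|z^\perp\|_2f)$ is compatible for small $\chi$. By \eqref{eq:low}, $\liminf c_*/\cKS\ge(\frac12+\epsilon)^{-1}$.

As $\beta\downarrow0$, we have $\sigma^2=(1+o(1))\beta$. Fix $\delta\in(0,\alpha)$, and let $y=\max(w,\delta+L\sigma G)$. Then $\bar y=\delta+o(1)$, $\E[yG]=(1-o(1))L\sigma$ and
\[
\|y^\perp\|_2^2\le\E(w-\delta-L\sigma G)_+^2=\big((1-\delta)^2+o(1)\big)\beta\le\sigma^2
\]
for small $\beta$. So $(y,\sigma f)$ is compatible for small $\beta$. By \eqref{eq:up},
\[
\limsup\frac{c_*}{\cKS}\le\Big(\frac12+\epsilon\Big)\frac{\alpha}{\alpha-\delta}.
\]
Letting $\epsilon$ and $\delta$ tend to $0$ proves Corollary~\ref{cor:sbm}. \qed

\end{document}
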